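# The Threshold Theorem for SIS Epidemics over Digraphs: A Linear Comparison Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that, over a strongly connected digraph with basic reproduction number greater than one, the endemic state of the $n$-intertwined SIS model is locally exponentially stable and attracts every nonzero initial state. The state and its deviation from the endemic state solve the same time-varying positive linear system, except that the deviation has an extra constant damping. The state itself therefore bounds the deviation, up to an exponentially decaying factor. This one estimate gives uniqueness, stability, convergence and an explicit rate, with no invariance principle and no linearization. It also gives a short proof of the known extension to arbitrary digraphs, in which the initial infection is required to reach every supercritical component.

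## 1. Introduction

The $n$-intertwined Markov model [3], also known as the multi-group susceptible-infected-susceptible (SIS) model [2], describes an infection that spreads over a network and confers no immunity. Over a strongly connected digraph, its fate is decided by the basic reproduction number $\mathcal R_0$. If $\mathcal R_0\le1$, the infection dies out. If $\mathcal R_0>1$, there is a unique endemic state $p^\star$, and it is globally asymptotically stable (GAS) on the set of nonzero states.

The last assertion is the main theorem of Khanafer, Başar and Gharesifard [1, Theorem 4], who also extend it to weakly connected digraphs. Our purpose is to derive it from the most basic property of positive linear systems: they preserve nonnegativity.

### Literature review

The theorem goes back to Lajmanovich and Yorke [2], whose proof uses two Lyapunov functions. Later proofs use a logarithmic function and the matrix-tree theorem [5], or a quadratic function built from left and right Perron vectors [1].

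The two simplest proofs we know are the following.

- The first uses the nonsmooth function $\max_i|p_i-p_i^\star|/p_i^\star$; see [6, Proposition 5] and also [4]. Its decrease degenerates at the disease-free state, so one must keep the trajectory away from that state and finish with a Lyapunov or LaSalle theorem.
- The second comes from monotone systems theory [7]. It traps the state between an increasing and a decreasing trajectory, identifies their limits by a separate uniqueness argument of Krasnosel'skii type, and then deduces stability.

The work closest to ours is that of Liu, Cui, Li and Buss [8] on the discrete-time model. Their equations (16)–(17) are the discrete counterpart of our error equation. They bound its matrix by a constant matrix of spectral radius one, and then use a left Perron vector and LaSalle's principle. Exponential convergence in discrete time, for initial states lying below or above $p^\star$, appears in [8, 9]. Our estimate is also related to state-dependent weighted maximum norms [10] and to contraction in Thompson's metric [11], although we use neither theory.

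Our auxiliary steps are standard, and we reprove them for completeness. The instantaneous spread of infection and the Perron subsolution can be found in [12]. The construction of the largest equilibrium from the fully infected state is used in [13]. For reducible networks, Delmas, Lefki and Zitt [14] determine all equilibria and their basins in a much more general setting.

### Statement of Contributions

Our contribution is a proof, and the qualitative statements are known. The step that is, to our knowledge, new for this model is to compare the error $p(t)-p^\star$ with the trajectory $p(t)$ itself. When $p^\star$ and $p(0)$ are strictly positive, this gives in a few lines

$$
\max_i\frac{|p_i(t)-p_i^\star|}{p_i(t)}\;\le\; e^{-\kappa t}\,\max_i\frac{|p_i(0)-p_i^\star|}{p_i(0)},
$$

where $\kappa>0$ is the smallest force of infection on a node at equilibrium. Theorems 3 and 4 of [1] and the uniqueness of the endemic state follow at once. The convergence results for weakly connected digraphs follow without any cascade argument. No result of [1] is used.

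### Organization

Section 2 fixes notation and recalls the linear tools. Section 3 introduces the model and constructs its largest equilibrium. Section 4 proves the main theorem, and Section 5 treats weakly connected digraphs. Section 6 shows that the estimate can be attained, and Section 7 concludes. The Appendix treats the input-to-state stability assertion of [1], which our proofs do not need.

## 2. Mathematical Preliminaries

For $x,y\in\mathbb R^n$, we write $x\succeq y$ if $x_i\ge y_i$ for all $i$, and $x\gg y$ if all these inequalities are strict. The vector $|x|$ has entries $|x_i|$. We set $\|x\|=\max_i|x_i|$ and $x_{\min}=\min_i x_i$. The all-ones vector is $\mathbf 1$, and $\rho$ denotes the spectral radius.

### Matrix Theory

A square matrix is *Metzler* if it has no negative entry off the diagonal. The following textbook fact is our main tool.

**Lemma 1.** *Let $X(t)$ be a Metzler matrix depending continuously on $t\ge0$. If $y$ is locally absolutely continuous, $\dot y\succeq X(t)y$ almost everywhere, and $y(0)\succeq0$, then $y(t)\succeq0$ for all $t\ge0$.*

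*Proof.* On a given interval $[0,T]$, choose $a$ such that $N(t)=X(t)+aI$ is nonnegative. Then $z=e^{at}y$ solves $\dot z=Nz+f$ with $f\succeq0$. The Picard iterates $z^0=0$, $z^{k+1}(t)=z(0)+\int_0^t(Nz^k+f)$ are nonnegative and converge to $z$. ∎

To decide when an endemic state exists, and for nothing else, we use two facts about a nonnegative square matrix $N$ [15, Section 8.3].

- **(PF1)** There is a nonzero $v\succeq0$ with $Nv=\rho(N)v$.
- **(PF2)** If $Nx\succeq\lambda x$ for some nonzero $x\succeq0$, then $\rho(N)\ge\lambda$.

### Graph Theory

Let $\mathcal G$ be a digraph on the nodes $1,\dots,n$ with nonnegative adjacency matrix $A$, where $a_{ji}>0$ exactly when there is an edge from $j$ to $i$. Node $i$ is *reachable* from $j$ if $i=j$ or a directed path leads from $j$ to $i$. The classes of mutually reachable nodes are the *strongly connected components* (SCCs), and $\mathcal G$ is *strongly connected* if it has only one. An SCC is *upstream* of a different SCC if the second is reachable from the first. This relation has no cycles.

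## 3. The $n$-Intertwined Markov Model

Node $i$ has curing rate $\delta_i>0$, infection rate $\beta_i>0$ and infection probability $p_i$. Put $D=\operatorname{diag}(\delta_i)$, $B=\operatorname{diag}(\beta_i)$ and $M=A^TB$. The model is $\dot p_i=(1-p_i)(Mp)_i-\delta_ip_i$, which we write as

$$
\dot p=\Phi(p)=L(p)\,p,\qquad L(p):=(I-\operatorname{diag}(p))M-D. \tag{1}
$$

Its basic reproduction number is $\mathcal R_0=\rho(D^{-1}M)$.

The state space is the cube $[0,1]^n$. It is forward invariant, since $\Phi_i\ge0$ on the face $p_i=0$ and $\Phi_i<0$ on the face $p_i=1$. All trajectories, equilibria and neighborhoods are taken in the cube, where $L(p)$ is Metzler.

Since $(L(x)-L(y))y=-\operatorname{diag}(My)(x-y)$, we have the identity

$$
\Phi(x)-\Phi(y)=\big(L(x)-\operatorname{diag}(My)\big)(x-y). \tag{2}
$$

**Lemma 2.** *If $p_j(0)>0$ and $i$ is reachable from $j$, then $p_i(t)>0$ for all $t>0$.*

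*Proof.* Suppose $p_i(t)=0$ at some $t>0$. This is a minimum of $p_i$, so $0=\dot p_i(t)=(Mp(t))_i$. Hence $p(t)$ vanishes at every node with an edge into $i$. Following a path backwards gives $p_j(t)=0$. But $\dot p_j\ge-\delta_jp_j$, so $p_j(t)\ge e^{-\delta_jt}p_j(0)>0$. ∎

### 3.1 Equilibrium States

In [1], the existence of an endemic state is quoted from [4]. We prove it here to keep the paper self-contained. Let $u$ be the trajectory with $u(0)=\mathbf 1$.

**Proposition 1.** *For any digraph, the following hold.*

1. *If $p$ is a trajectory and $z$ is a $C^1$ function with $\dot z\preceq\Phi(z)$ and $z(0)\preceq p(0)$, then $z(t)\preceq p(t)$ for all $t\ge0$.*
2. *The trajectory $u$ converges to an equilibrium $p^\star$, and $x\preceq p^\star$ for every $x\in[0,1]^n$ with $\Phi(x)\succeq0$.*
3. *$p^\star\ne0$ if and only if $\mathcal R_0>1$.*

*Proof.* (1) By (2), Lemma 1 applies to $p-z$ with $X=L(p)-\operatorname{diag}(Mz)$.

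(2) Use part 1 with $p=u$. The choices $z(t)=u(t+s)$, $s\ge0$, show that $u$ is nonincreasing. It therefore converges, and the limit of a trajectory is an equilibrium. The choice $z\equiv x$ gives $x\preceq p^\star$.

(3) Let $\mathcal R_0>1$. By (PF1), there is a nonzero $v\succeq0$ with $Mv=\mathcal R_0Dv$, and we scale it so that $\|v\|\le1-1/\mathcal R_0$. Then $\Phi_i(v)=\delta_iv_i\big((1-v_i)\mathcal R_0-1\big)\ge0$, so $p^\star\succeq v$.

Conversely, let $p^\star\neq0$. The equation $(1-p_i^\star)(Mp^\star)_i=\delta_ip_i^\star$ gives $(Mp^\star)_i>\delta_ip_i^\star$ wherever $p_i^\star>0$. Hence $D^{-1}Mp^\star\succeq\lambda p^\star$ for some $\lambda>1$, and (PF2) gives $\mathcal R_0>1$. ∎

From now on, $p^\star$ denotes this largest equilibrium.

## 4. Stability over Strongly Connected Graphs

### 4.1 The Disease-Free State

We first dispose of the case $\mathcal R_0\le1$. The main theorem does not depend on it.

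**Proposition 2.** *For any digraph, the origin is GAS if and only if $\mathcal R_0\le1$.*

*Proof.* If $\mathcal R_0>1$, then $p^\star$ is a second equilibrium. If $\mathcal R_0\le1$, then $0\preceq p(t)\preceq u(t)\to0$, so all trajectories converge to the origin uniformly.

Uniform convergence from a neighborhood of an equilibrium implies stability. Indeed, given $\varepsilon>0$, all these trajectories are within $\varepsilon$ of the equilibrium after a common time $T$, and continuous dependence on the initial state takes care of $[0,T]$. ∎

### 4.2 The Endemic State

The next estimate is the core of the paper. It needs no connectivity.

**Proposition 3.** *Let $\bar p\gg0$ be an equilibrium of (1), and put $\kappa=(M\bar p)_{\min}$. Then $\kappa>0$, and every trajectory with $p(0)\gg0$ satisfies*

$$
|p(t)-\bar p|\preceq Ce^{-\kappa t}p(t)\quad\text{for all }t\ge0,\qquad C:=\max_i\frac{|p_i(0)-\bar p_i|}{p_i(0)}. \tag{3}
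$$

*Proof.* The equilibrium equation gives $M\bar p\succeq D\bar p\gg0$, so $\kappa>0$. Consider the Metzler matrix $X(t)=L(p(t))-\operatorname{diag}(M\bar p)$, and put $\tilde p=p-\bar p$ and $w=Ce^{-\kappa t}p\succeq0$. By (2) and (1), respectively,

$$
\dot{\tilde p}=X\tilde p,\qquad \dot w=(L(p)-\kappa I)\,w\succeq Xw .
$$

The choice of $C$ gives $w(0)\pm\tilde p(0)\succeq0$. By Lemma 1, $w(t)\pm\tilde p(t)\succeq0$ for all $t\ge0$, which is (3). ∎

The main theorem follows. It contains Theorems 3 and 4 of [1].

**Theorem 1.** *Let $\mathcal G$ be strongly connected and $\mathcal R_0>1$. Then $p^\star\gg0$, and $p^\star$ is the only nonzero equilibrium. It is locally exponentially stable, and it is GAS on $[0,1]^n\setminus\{0\}$. Each trajectory with $p(0)\ne0$ satisfies $\|p(t)-p^\star\|=O(e^{-\kappa t})$, where $\kappa=(Mp^\star)_{\min}>0$.*

*Proof.* By Lemma 2, every trajectory with $p(0)\ne0$ has $p(1)\gg0$. This applies to the constant trajectory $p^\star$, which is nonzero by Proposition 1, so $p^\star\gg0$.

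Applying (3) from time $1$ and using $p(t)\preceq\mathbf 1$, we get $\|p(t)-p^\star\|=O(e^{-\kappa t})$ whenever $p(0)\neq0$. In particular, there is no other nonzero equilibrium.

Finally, if $\|p(0)-p^\star\|\le p^\star_{\min}/2$, then $p_i(0)\ge p^\star_{\min}/2$ for all $i$, and (3) gives

$$
\|p(t)-p^\star\|\le\frac{2}{p^\star_{\min}}\,e^{-\kappa t}\,\|p(0)-p^\star\| .
$$

This is local exponential stability. ∎

**Remark 1.** Identity (2) can be read in either order, so the error equation has two forms:

$$
\dot{\tilde p}=\big(L(p^\star)-\operatorname{diag}(Mp)\big)\tilde p=\big(L(p)-\operatorname{diag}(Mp^\star)\big)\tilde p .
$$

The proofs in [1, 6] use the first. There the matrix $L(p^\star)$ is constant, but the damping $Mp$ can vanish, and the remaining work goes into overcoming this. In the second form the damping is constant and strictly positive. The matrix $L(p(t))$ now varies with time, but it needs no analysis, because we already know a positive bounded solution of $\dot y=L(p(t))y$, namely $p$. Thus no uniform lower bound on the trajectory is needed, no maximum is differentiated, and uniqueness and stability need no arguments of their own.

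## 5. Stability over Weakly Connected Graphs

Let $\mathcal G$ now be any digraph, with SCCs $\mathcal G_1,\dots,\mathcal G_N$. Let $M_k$ and $D_k$ be the principal submatrices of $M$ and $D$ indexed by $\mathcal G_k$, and put $\mathcal R_0^k=\rho(D_k^{-1}M_k)$. Call $\mathcal G_k$ *supercritical* if $\mathcal R_0^k>1$. Let $\mathcal S$ be the set of nodes reachable from some supercritical SCC.

**Theorem 2.** *For any digraph, the following hold.*

1. *$p_i^\star>0$ if and only if $i\in\mathcal S$.*
2. *The equilibrium $p^\star$ is asymptotically stable. It attracts every initial state for which each supercritical SCC is reachable from some node $j$ with $p_j(0)>0$. In particular, it is the only equilibrium among these states.*

*Proof.* (1) If $\mathcal G_k$ is supercritical, then by Proposition 1 the model on $\mathcal G_k$ alone has a nonzero equilibrium. Its extension $x$ by zeros satisfies $\Phi(x)\succeq0$, so $p^\star\succeq x$. By Lemma 2, $p^\star$ is positive on $\mathcal S$.

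Conversely, let $p_i^\star>0$. Among the SCCs from which $i$ is reachable and on which $p^\star$ is nonzero, choose $\mathcal G_k$ with none of the others upstream of it. Then $p^\star$ vanishes at every outside node with an edge into $\mathcal G_k$. The restriction of $p^\star$ to $\mathcal G_k$ is therefore a nonzero equilibrium of the model on $\mathcal G_k$ alone. Proposition 1 gives $\mathcal R_0^k>1$, so $i\in\mathcal S$.

(2) Fix $0<\varepsilon<1$, and let $\ell$ be the trajectory with $\ell(0)=\varepsilon p^\star$. No edge leaves $\mathcal S$, so $\ell$ stays zero outside $\mathcal S$ and follows the model on the subgraph induced by $\mathcal S$. The restriction of $p^\star$ is a strictly positive equilibrium of that model. Hence $\ell(t)\to p^\star$ by Proposition 3, or trivially if $\mathcal S$ is empty. By Proposition 1,

$$
\ell(t)\preceq p(t)\preceq u(t)\qquad\text{whenever }p(0)\succeq\varepsilon p^\star .
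$$

All these trajectories thus converge to $p^\star$ uniformly. Their initial states form a neighborhood of $p^\star$, so stability follows as in Proposition 2.

For an initial state as in the statement, Lemma 2 shows that $p(1)$ is positive on $\mathcal S$. Hence $p(1)\succeq\varepsilon p^\star$ for some $\varepsilon>0$, and $p(t)\to p^\star$. ∎

Specializing to a chain of components gives Corollary 1 of [1]. The case $N=2$ is the GAS assertion of [1, Theorem 6].

**Corollary 1.** *Suppose that $\mathcal G_k$ is upstream of $\mathcal G_{k+1}$ for each $k<N$.*

1. *If no SCC is supercritical, the disease-free state is GAS.*
2. *If $\mathcal G_k$ is the first supercritical SCC, then $p^\star$ is zero on $\mathcal G_1,\dots,\mathcal G_{k-1}$ and strictly positive on $\mathcal G_k,\dots,\mathcal G_N$. It is stable and attracts every initial state that is nonzero on each SCC.*

## 6. An Exactly Solvable Example

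Suppose that $D=\delta I$ and $M\mathbf 1=m\mathbf 1$ with $m>\delta$, as for a regular graph with uniform rates above the threshold. Then $\bar p=(1-\delta/m)\mathbf 1$ is an equilibrium, and $\kappa=m-\delta$.

A uniform state $p=x\mathbf 1$ stays uniform and obeys the logistic equation $\dot x=\kappa x-mx^2$. For $x(0)>0$, the classical Bernoulli substitution $r=1-\kappa/(mx)$ turns this into $\dot r=-\kappa r$. Since $r=(p_i-\bar p_i)/p_i$, estimate (3) holds with equality at all times. The rate $\kappa$ therefore cannot be improved in general, and Proposition 3 can be viewed as a network version of this substitution.

## 7. Conclusion

Comparing the error with the trajectory reduces the stability of a strictly positive endemic state to the positivity of a linear system. Over strongly connected digraphs with $\mathcal R_0>1$, this gives uniqueness, stability and exponential convergence from every nonzero state in one step. Over arbitrary digraphs, it gives convergence to the largest equilibrium whenever the infection reaches every supercritical component. We claim no exponential rate in that generality, since a component with $\mathcal R_0^k=1$ can decay algebraically.

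## A. Appendix

Theorem 6 of [1] also asserts that the downstream component of a two-component network is input-to-state stable. There this is a step towards global stability. Here it is a consequence.

Let $\mathcal G$ consist of two SCCs, with $\mathcal G_1$ upstream of $\mathcal G_2$, and write $p^\star=(q_1^\star,q_2^\star)$. Let $\Phi^{(2)}$ be the vector field of the model on the $n_2$ nodes of $\mathcal G_2$ alone. For a bounded measurable input $c(t)\succeq0$, consider

$$
\dot q=\Phi^{(2)}(q)+(I-\operatorname{diag}(q))\,c(t) \tag{4}
$$

on the invariant cube $[0,1]^{n_2}$. The nominal input is $c^\star=M_{21}q_1^\star$, where $M_{21}$ is the block of $M$ describing infection from $\mathcal G_1$ to $\mathcal G_2$.

Call the case $\mathcal R_0^1\le1<\mathcal R_0^2$ *exceptional*. Let $\Omega$ be $[0,1]^{n_2}\setminus\{0\}$ in that case, and the whole cube otherwise.

**Proposition A.1.** *For every compact $K\subseteq\Omega$, there are functions $\omega$ of class $\mathcal{KL}$ and $\gamma$ of class $\mathcal K_\infty$ such that every solution of (4) with $q(0)\in K$ satisfies*

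$$
\|q(t)-q_2^\star\|\le\omega(\|q(0)-q_2^\star\|,t)+\gamma(\eta),\qquad \eta:=\sup_{s\ge0}\|c(s)-c^\star\| .
$$

Outside the exceptional case, $K$ can be the whole cube. In the exceptional case, no single $\omega$ can serve all of $\Omega$, because $c^\star=0$ and nominal solutions starting close enough to the origin stay near it for arbitrarily long. The assertion in [1] must be read with this restriction.

*Proof.* The nominal solutions, those with $c\equiv c^\star$, are the trajectories of (1) with first block equal to $q_1^\star$. By Theorem 2, $q_2^\star$ is stable for the nominal system and attracts $\Omega$. By stability and continuous dependence, the attraction is uniform on compact subsets of $\Omega$.

All solutions of (4) from $K$ remain in a common compact set $K'\subseteq\Omega$. This needs proof only in the exceptional case. There $c\succeq0=c^\star$, so (2) and Lemma 1 show that $q$ dominates the nominal solution with the same initial state. That solution tends to $q_2^\star\ne0$ uniformly over $K$, and on bounded time intervals $q_i(t)\ge e^{-\delta_it}q_i(0)$. So $q$ stays uniformly away from the origin.

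For nominal solutions $y$ starting in $K'$, stability and boundedness give $\|y(t)-q_2^\star\|\le a(\|y(0)-q_2^\star\|)$ with $a$ of class $\mathcal K$. Uniform attraction gives $\|y(t)-q_2^\star\|\le b(t)$ with $b$ continuous and decreasing to zero. Hence $\omega(r,t)=\sqrt{a(r)b(t)}$ is a $\mathcal{KL}$ bound for these solutions.

Let $\lambda\ge0$ be a Lipschitz constant of the nominal vector field on the cube. Fix $T>0$, and compare $q$ with the nominal solution that agrees with it at time $\max(0,t-T)$. By Grönwall's inequality, the two differ at time $t$ by at most $\eta Te^{\lambda T}$. Therefore

$$
\|q(t)-q_2^\star\|\le\omega(\|q(0)-q_2^\star\|,t)+\omega(1,T)+\eta Te^{\lambda T}.
$$

The infimum over $T>0$ of the last two terms is a nondecreasing concave function $\gamma_0(\eta)$ that tends to $0$ as $\eta\to0$. The function $\gamma(\eta)=\gamma_0(\eta)+\eta$ has the required properties. ∎
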